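# When Does the Optimal Submanifold Improve Many-body Approximation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Many-body approximation of a positive tensor fixes its high-order natural parameters at zero. Zhou and Sugiyama proposed tuning this common value and studied the convergence of the optimal value to zero for large tensors with bounded entries. We ask whether the KL error saved by the tuning also converges to zero, and we settle the question for every fixed mode size and number of bodies. As the tensor order grows, the saving vanishes for one body, for four or more bodies, and for two bodies with binary modes. In all remaining cases it can stay positive, and a constant tending to zero can remove a fraction of the error arbitrarily close to one. For three bodies, this happens however narrow the range of the entries is. The constant acts as a barrier against exponentially rare states, and the classification identifies the models that can do without this barrier.

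## 1 INTRODUCTION

A normalized positive tensor is a discrete distribution, so it can be decomposed by projection onto a log-linear model [Sugiyama et al., 2018]. In *many-body approximation* [Ghalamkari et al., 2023], the model keeps the interactions among at most $h$ modes, and all other natural parameters are zero. Boltzmann machines are the case of binary modes and $h=2$.

Zhou and Sugiyama [2025] replaced zero by a constant $c$ and gave a convex method for finding the optimal value $c_0$. For matrices and $h=1$, the enlarged family is the uniform association model of Goodman [1979]. Their main theorem bounds $|c_0|$ by a quantity that vanishes as the tensor grows, provided that its entries stay in a fixed positive interval. From this they infer that the tuned projection approaches the usual maximum entropy projection.

However, $c$ is shared by exponentially many parameters, so its size does not determine its effect. We therefore study the *gain*, which is the KL error at $c=0$ minus the KL error at $c=c_0$.

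As an example, consider a $3\times\cdots\times3$ tensor of order $d$. Let $\hat\nu_3(x)$ be the fraction of coordinates of the index $x$ that equal 3, and put
$$\mathcal X_x=\exp\min\{\beta d(\hat\nu_3(x)-1/3)^2,\ L\},$$
with $\beta$ slightly above $3\log2$. The entries lie in $[1,e^L]$, and $c_0\to0$ exponentially fast in $d$. Nevertheless, the two-body error at $c=0$ stays above a positive number that is the same for all large $L$, while the error at $c_0$ tends to zero as $d$ and then $L$ grow.

Related effects are known in other settings. Penrose and Lebowitz [1971] described metastable phases by restricting the state space. Rostami et al. [2016] found a spurious high-activity mode in pairwise models of neural data and removed it with an inhibitory term. In continuous maximum entropy problems, a vanishing mass can carry part of a moment [Junk, 1998, Hauck et al., 2008]. We show that the constraint constant creates such a restriction automatically, and we determine when it matters, uniformly over all bounded inputs. We know of no earlier classification of the gain.

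Our contribution has three parts.

- We prove that the gain vanishes as the order grows if $h=1$, if $h\ge4$, or if $h=2$ and the modes are binary.
- For $h=2$ and mode size at least three, we prove that the gain vanishes below a threshold on the ratio of the entries and can persist above it.
- For $h=3$, we prove that the gain can persist for every mode size and every ratio greater than one. In both persistent cases, it can be an arbitrarily large fraction of the error.

## 2 PRELIMINARIES

### 2.1 FORMULATION

Let $\Omega=[n]^d$ with $n\ge2$, and let $\mathcal U$ be its uniform distribution. The expectation $\mathbb E$ and the norms $\|\cdot\|_r$ refer to $\mathcal U$. The density of a distribution $\mathcal Q$ is $q=n^d\mathcal Q$, and $D(\cdot,\cdot)$ is the KL divergence. We write $u$ for the uniform distribution on $[n]$.

An input tensor $\hat{\mathcal P}$ is *$R$-bounded* if its largest entry is at most $R$ times its smallest. Its density $p$ then lies in $[1/R,R]$. This is the assumption of Zhou and Sugiyama [2025].

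### 2.2 MANY-BODY APPROXIMATION

The natural parameters are defined by $\log\mathcal Q_x=\sum_{v\le x}\theta_v$. Fix $1\le h<d$. The submanifold $\mathcal S^c_{\mathcal B_h}$ consists of the distributions with $\theta_v=c$ whenever more than $h$ coordinates of $v$ differ from 1. Let $\mathcal P^c$ minimize $D(\hat{\mathcal P},\cdot)$ on this submanifold, and let $c_0$ minimize $D(\hat{\mathcal P},\mathcal P^c)$. We define
$$D_0=D(\hat{\mathcal P},\mathcal P^0),\qquad D_*=D(\hat{\mathcal P},\mathcal P^{c_0}),\qquad \Delta=D_0-D_*.$$
Our object of study is the largest possible gain,
$$\Gamma_d(n,h,R)=\sup\{\Delta\mid\hat{\mathcal P}\text{ is $R$-bounded}\}.$$

Let $V_h$ be the span of the functions on $\Omega$ that depend on at most $h$ coordinates. Unless stated otherwise, $n$, $h$ and $R>1$ are fixed and $d\to\infty$. The positive constants $C,\epsilon$ may change from line to line and do not depend on $d$ or $\hat{\mathcal P}$.

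## 3 THEORETICAL ANALYSIS

All proofs are in Appendix B. We first identify the statistic to which $c$ is attached.

**Lemma 1.** *Let $\pi(x)=x_1\cdots x_d$. Then $\mathcal S^c_{\mathcal B_h}=\{\mathcal Q\mid\log q\in c\pi+V_h\}$. Moreover, $\Delta=D(\mathcal P^{c_0},\mathcal P^0)$, which also equals the entropy of $\mathcal P^0$ minus that of $\mathcal P^{c_0}$.*

The gain therefore also measures the distance between the two projections. To describe the effect of $c\pi$, put
$$\ell(a)=\log a-\frac{\log n!}{n},\qquad m(x)=\frac1d\sum_{i=1}^d\ell(x_i),\qquad\delta=\log\frac{n+1}2-\frac{\log n!}n>0 .$$
Then $\mathbb Em=0$ and
$$\pi/\mathbb E\pi=e^{d(m-\delta)}.\tag{1}$$
Let $A_t=\{m\le t\delta\}$ and $A=A_{1/2}$. Hoeffding's inequality gives $\mathcal U(A^c)\le e^{-\epsilon d}$, with $\epsilon$ depending only on $n$.

By (1), the term $-\pi/\mathbb E\pi$ is negligible below the level $m=\delta$ and suppresses all states above it. It thus acts as a barrier. The next lemma shows that the constant can achieve no more than excluding $A^c$ from the normalization.

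**Lemma 2.** *Let $\omega=\log R+R(\log R+\sqrt{2\log R})$. For large $d$ and every $R$-bounded input, there is $f\in V_h$ with $\|f\|_1\le5\omega$ and $\mathbb E[e^f1_A]\le1$ such that*
$$\Delta\le\mathbb E_{\hat{\mathcal P}}[f-\tilde f]+\log\mathbb Ee^{\tilde f}+Ce^{-\epsilon d}\qquad\text{for all }\tilde f\in V_h.\tag{2}$$

The question is now whether a small change of $f$ can control $e^f$ beyond the barrier.

**Theorem 1.** *The following bounds hold.*

1. *$\Gamma_d=O(e^{-\epsilon d})$ if $h=1$, or if $h=2$ and $R$ is sufficiently close to 1.*
2. *$\Gamma_d=O(d^{-1/2})$ if $n=h=2$, or if $h\ge4$ is even.*
3. *$\Gamma_d\to0$ if $h\ge5$ is odd.*

For even $h\ge4$, the model can build its own barrier from $-m^h$. For $n=h=2$, entropy contraction extends the control of $f$ on $A$ to all of $\Omega$.

The odd case is the hardest, because a multiple of $-m^{h-1}$ large enough to dominate $f$ need not have small norm. Here we show that the top-degree part of $f$ is determined, to leading order, by a few block averages and by $o(d)$ exceptional coordinates. The contribution of the block averages cancels under $\mathcal P^0$, and that of the exceptional coordinates is already controlled on $A$.

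## 4 TENSORS WITH PERSISTENT GAIN

### 4.1 A CRITERION

We look for an energy that is stable inside the barrier and unstable outside it, and whose instability survives small perturbations.

**Lemma 3.** *Let $f\in V_h$ be a sequence with $\|f\|_2=O(1)$. Fix $L>0$, let $\bar f$ be $f$ clipped to $[-L,L]$, and take the input $p=e^{\bar f}/Z$, where $Z=\mathbb Ee^{\bar f}$.*

*(a) If $\mathbb E[e^{sf}1_{A_t}]\le C_1$ for fixed $s,t>1$, then*
$$D_*\le Z^{-1}\Big(\|f-\bar f\|_1+C_1^{1/s}\,\mathcal U(f>L)^{1-1/s}\Big)+o(1).$$

*(b) Suppose that, for fixed $\gamma,\Lambda>0$, there are distributions $\mu$ with*
$$\mathbb E_\mu f\ge D(\mu,\mathcal U)+\gamma d,\qquad|\mathbb E_\mu g|\le\Lambda d\,\|g\|_1\quad\text{for all }g\in V_h.$$
*Then $D_0+\sqrt{2D_0}\ge(\min p)\big(\gamma/\Lambda-\|f-\bar f\|_1-o(1)\big)$.*

### 4.2 TWO AND THREE BODIES

Put $b_2=1$ and $b_n=\frac{n-1}{n-2}\log(n-1)$ for $n\ge3$. Let $\hat\nu(x)$ be the empirical distribution of $x_1,\dots,x_d$. For two bodies we use a Potts-type energy just beyond its first-order transition:
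$$f=\beta d\,(\hat\nu_n-1/n)^2.\tag{3}$$

**Theorem 2.** *Let $h=2$ and $n\ge3$. If $\beta$ exceeds $nb_n/(n-1)$ by a sufficiently small amount, there is $\gamma_0>0$ such that the $e^L$-bounded tensors obtained by clipping (3) satisfy*
$$\liminf_{d\to\infty}D_0\ge\gamma_0\ \text{ for all large }L,\qquad\lim_{L\to\infty}\limsup_{d\to\infty}D_*=0 .$$

For three bodies, we let $m$ control the strength of local pair interactions. Take $\lfloor d/N\rfloor$ disjoint blocks of $N$ coordinates, with empirical distributions $\hat\nu^{(j)}$. Writing $|\cdot|$ for the Euclidean norm, set
$$\xi_j=b_nN|\hat\nu^{(j)}-u|^2,\qquad W=\sum_j(\xi_j-\mathbb E\xi_j),\qquad f=\alpha\,\frac m\delta\,W.\tag{4}$$

**Theorem 3.** *Let $h=3$, $n\ge2$ and $R>1$. There are $\alpha\in(0,1)$ and $C$ such that, for every sufficiently large fixed $N$, the $R$-bounded tensors obtained by clipping (4) at $L=\frac12\log R$ satisfy*
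$$\liminf_{d\to\infty}D_0\ge\frac1{CN},\qquad\limsup_{d\to\infty}D_*\le\frac C{N^2}.$$

This applies, for instance, to entries in $[5,8]$, the range of the synthetic data of Zhou and Sugiyama [2025].

### 4.3 CLASSIFICATION

Since $\Gamma_d$ is nondecreasing in $R$, Theorems 1–3 give the following answer.

**Corollary 4.** *There are thresholds $R_n\in(1,\infty)$, $n\ge3$, such that the largest gain behaves as follows when $d\to\infty$.*

| Bodies | $n=2$ | $n\ge3$ |
|---|---|---|
| $h=1$ | vanishes | vanishes |
| $h=2$ | vanishes | vanishes for $R<R_n$, but not for $R>R_n$ |
| $h=3$ | persists for every $R>1$ | persists for every $R>1$ |
| $h\ge4$ | vanishes | vanishes |

A tensor can also grow through $n$ with $d$ fixed. That regime is simpler.

**Proposition 5.** *For all $1\le h<d$ and $R>1$, we have $\inf_{n\ge2}\Gamma_d(n,h,R)>0$.*

## 5 CONCLUSION

We have determined when the zero constraint is asymptotically optimal for all bounded tensors of high order. The exceptions are three-body approximation and two-body approximation with nonbinary modes. In these cases the tuned projection need not approach the maximum entropy projection, in KL divergence or in entropy, although $c_0\to0$. The results concern worst-case inputs and large $d$. The value of $R_n$ and a convergence rate for odd $h\ge5$ remain open.

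## A POLYNOMIALS AND ENTROPY

### A.1 COORDINATES

Let the components of $\chi:[n]\to\mathbb R^{n-1}$ form an orthonormal basis of the mean-zero functions in $L^2(u)$. We identify $x\in\Omega$ with $(\chi(x_i))_i\in Y=(\mathbb R^{n-1})^d$. On $Y$ we use the norm $\|y\|=\max_i|y_i|$ and the inner product $\langle y,y'\rangle=d^{-1}\sum_iy_i\cdot y'_i$.

Every $g\in V_h$ has an orthogonal decomposition $g=\sum_{j\le h}g_j$, where $g_j$ extends to a homogeneous polynomial of degree $j$ on $Y$ that is affine in each $y_i$. The Cauchy–Schwarz inequality and hypercontractivity [O'Donnell, 2014, Chapter 10] give
$$\|g_j\|_\infty\le Cd^{j/2}\|g\|_2,\qquad\|g\|_r\le C_r\|g\|_1\quad(1\le r<\infty),\tag{5}$$
with constants depending only on $n,h,r$.

Let $K$ be the convex hull of $\Omega$ in $Y$. It contains a ball of fixed radius around 0. Each $y\in K$ is the mean of a product distribution $\mu_y$, and $g(y)=\mathbb E_{\mu_y}g$.

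Fix $0<\rho\le1/n$ with $\rho\max|\ell|\le\delta/8$. Then $tK\subset K$ for $|t|\le\rho$. The Markov kernels $T_{\pm\rho}:x\mapsto\mu_{\pm\rho x}$ preserve $\mathcal U$, so they do not increase $D(\cdot,\mathcal U)$.

### A.2 ENTROPY INEQUALITIES

The Gibbs variational principle is
$$\log\mathbb Ee^g=\max_\mu\{\mathbb E_\mu g-D(\mu,\mathcal U)\}.\tag{6}$$
Write $D=D(\hat{\mathcal P},\mathcal Q)$. Pinsker's inequality gives $\mathbb E_{\hat{\mathcal P}}(\log(q/p))_+\le\mathbb E(q-p)_+\le\sqrt{D/2}$. Hence
$$(\min p)\,\|\log p-\log q\|_1\le D+\sqrt{2D}.\tag{7}$$

We also use three published results.

- For $n=2$ and every $\mu$ on $\Omega$, $D(\mu T_\rho,\mathcal U)\le\rho^2D(\mu,\mathcal U)$ [Ahlswede and Gács, 1976].
- Every distribution $\nu$ on $[n]$ satisfies
$$D(\nu,u)\ge b_n|\nu-u|^2.\tag{8}$$
For $n=2$ this is Pinsker's inequality. For $n\ge3$, equality holds exactly at $u$ and at the permutations of $\nu^*=\big(\frac1{n(n-1)},\dots,\frac1{n(n-1)},\frac{n-1}n\big)$ [Ellis and Wang, 1990; Costeniuc et al., 2005, Theorem 3.1].
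- The empirical distribution $\hat\nu$ of $N$ independent samples from $u$ satisfies [Agrawal, 2020, Theorem I.3]
$$\mathbb Ee^{zND(\hat\nu,u)}\le(1-z)^{1-n}\qquad(0\le z<1).\tag{9}$$

## B PROOFS

### B.1 PROOF OF LEMMA 1

There are $\pi(x)$ indices $v\le x$, so
$$\log\mathcal Q_x=c\pi(x)+\sum_v(\theta_v-c)1[v\le x].$$
The indicators are linearly independent, and those for which at most $h$ coordinates of $v$ differ from 1 span $V_h$. This proves the first claim.

By the likelihood equations, $\hat{\mathcal P}$, $\mathcal P^0$ and $\mathcal P^{c_0}$ give the same expectation to every function in $V_h$. Also, $\hat{\mathcal P}$ and $\mathcal P^{c_0}$ give the same expectation to $\pi$. Writing $q_0,q_*$ for the densities of the two projections, we obtain
$$\Delta=\mathbb E[p\log(q_*/q_0)]=\mathbb E[q_*\log(q_*/q_0)]=\mathbb E[q_*\log q_*]-\mathbb E[q_0\log q_0].\qquad\square$$

### B.2 PROOF OF LEMMA 2

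Write $\log q_*=g+c_0\pi$ with $g\in V_h$, and let $s=|c_0|\mathbb E\pi$. Since $D_*\le D(\hat{\mathcal P},\mathcal U)\le\log R$, inequality (7) gives $\|\log q_*\|_1\le\omega$. Thus $s\le\omega+\|g\|_1$. Splitting $\Omega$ into $A$ and $A^c$ and using (1) and (5), we get
$$\|g\|_1\le\omega+se^{-\delta d/2}+C\|g\|_1\,\mathcal U(A^c)^{1/2}.$$
For large $d$ it follows that $\|g\|_1\le2\omega$ and $s\le3\omega$. In particular, $c_0$ is exponentially small.

On $A$ we have $|c_0\pi|\le\tau:=3\omega e^{-\delta d/2}$. Put $f=g-\tau$. Then $\|f\|_1\le5\omega$, $\mathbb E[e^f1_A]\le1$, and
$$\mathbb E_{\hat{\mathcal P}}[\log p-f]=D_*+\tau+c_0\mathbb E_{\hat{\mathcal P}}\pi .$$
If $c_0\le0$, the last term is nonpositive. If $c_0>0$, evaluating $q_*\le n^d$ at $(n,\dots,n)$ gives $c_0n^d\le d\log n+Cd^{h/2}$. The last term is then exponentially small, since $\mathbb E_{\hat{\mathcal P}}\pi\le R((n+1)/2)^d$.

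Inequality (2) now follows from $D_0\le\mathbb E_{\hat{\mathcal P}}[\log p-\tilde f]+\log\mathbb Ee^{\tilde f}$. $\square$

### B.3 PROOF OF THEOREM 1, PARTS 1 AND 2

Take $f$ from Lemma 2. Let $\mu$ be any mixture of distributions $\mu_y$ with $m(y)\le\delta/4$. Hoeffding's inequality and (5) give $\mathbb E_\mu[|f|1_{A^c}]=o(1)$, uniformly in $\mu$. Since $\mathbb Ee^{f1_A}\le2$, formula (6) yields, for large $d$,
$$\mathbb E_\mu f\le D(\mu,\mathcal U)+1.\tag{10}$$
In particular,
$$f(y)\le d\log n+1\qquad(y\in K,\ m(y)\le\delta/4).\tag{11}$$

*Part 1.* By (5), $\mathbb Ee^f\le1+\exp(C\omega d^{h/2}-\epsilon d)$, where $C$ and $\epsilon$ do not depend on $R$. Use (2) with $\tilde f=f$. For $h=2$, note that $\omega\to0$ as $R\to1$.

*Even $h\ge4$.* Applying (11) at $\rho x$, and (5) to the lower degrees, gives $f_h(x)\le Cd^{(h-1)/2}$. Hence $f\le C_1d^{(h-1)/2}$ on $\Omega$. Put
$$\tilde f=f-C_1d^{(h-1)/2}(2m/\delta)^h\in V_h.$$
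Then $\tilde f\le f$ everywhere and $\tilde f\le0$ on $A^c$, so $\mathbb Ee^{\tilde f}\le1+e^{-\epsilon d}$. Since $\mathbb Em^h=O(d^{-h/2})$, inequality (2) gives $\Delta=O(d^{-1/2})$.

*The case $n=h=2$.* For any $\mu$, apply (10) to $\mu T_\rho$ and use the Ahlswede–Gács inequality:
$$f_0+\rho\,\mathbb E_\mu f_1+\rho^2\,\mathbb E_\mu f_2\le\rho^2D(\mu,\mathcal U)+1.$$
Thus $\mathbb E_\mu f\le D(\mu,\mathcal U)+C\sqrt d$, and (6) gives $\mathbb Ee^f\le e^{C\sqrt d}$. Hölder's inequality on $A$ and on $A^c$ gives
$$\mathbb Ee^{(1-t)f}\le1+e^{C\sqrt d-t\epsilon d}\qquad(0<t<1).$$
Use (2) with $\tilde f=(1-t)f$ and $t=(C+1)/(\epsilon\sqrt d)$. $\square$

### B.4 PROOF OF THEOREM 1, PART 3

Let $h=2k+1$ with $k\ge2$. Suppose that $\Delta$ is bounded away from zero along a sequence of $R$-bounded inputs with $d\to\infty$. To avoid repeated passage to subsequences, fix a free ultrafilter on this sequence. All objects below are sequences indexed by $d$. Limits, $o(1)$ terms and the phrase "for large $d$" refer to the ultrafilter.

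Let $\mathcal Q=\mathcal P^0$. The likelihood equations give
$$D(\mathcal Q,\mathcal U)\le\log R,\qquad|\mathbb E_{\mathcal Q}g|\le R\|g\|_1\quad(g\in V_h).\tag{12}$$
Take $f$ from Lemma 2. By (2) with $\tilde f=\log q$, we reach a contradiction once we prove
$$\mathbb E_{\mathcal Q}f\le D(\mathcal Q,\mathcal U)+o(1).\tag{13}$$

Put $F=d^{-k}f_h$ and $G=-d^{-k}f_{2k}$. By (5), $G$ is bounded on $K$, and $d^{-k}f=F-G+o(1)$ there. Because $k\ge2$, inequality (11) gives
$$F\le G+o(1)\quad\text{on }K\cap\{m\le\delta/4\}.\tag{14}$$
Apply this to $\pm y$ in a small ball and use homogeneity. On every ball of fixed radius we obtain, uniformly,
$$|F|\le CG+o(1),\qquad-o(1)\le G\le C.\tag{15}$$

**Step 1: $G$ depends on few averages.** This step follows the idea of weak regularity [Frieze and Kannan, 1999].

Consider a partition of $[d]$ into a fixed number of cells, each with a positive limiting proportion of the coordinates. Its *averaging operator* $\Pi$ replaces each $y_i$ by the average of $y$ over the cell of $i$. Call a homogeneous polynomial $\Psi$ *regular* if, for every $\eta>0$ and every ball of fixed radius, there is an averaging operator such that, on this ball and for large $d$,
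$$\Pi y=\Pi y'\quad\Longrightarrow\quad|\Psi(y)-\Psi(y')|\le\eta .$$

Call $v\in Y$ *uniformly integrable* if $\lim_{L\to\infty}\lim_dd^{-1}\sum_i|v_i|1[|v_i|>L]=0$. We use the following observation.

(∗) Given finitely many uniformly integrable $v^a$ and $\eta>0$, there is $\Pi$ such that $|\langle v^a,y\rangle|\le\eta\|y\|$ whenever $\Pi y=0$.

Indeed, truncate the $v^a_i$, round them to a finite grid, and group the coordinates by the rounded values. Merge the groups of size $o(d)$ into a largest group. For a high truncation level and a fine grid, each $v^a$ is within mean distance $\eta$ of a vector that is constant on cells. This proves (∗).

Now write
$$G(y)=d^{-2k}\sum_{\mathbf i}H_{\mathbf i}\cdot(y_{i_1}\otimes\cdots\otimes y_{i_{2k}}),\qquad d^{-2k}\sum_{\mathbf i}|H_{\mathbf i}|^2\le\|f\|_2^2,\tag{16}$$
where $H$ is symmetric and vanishes on tuples with a repeated index. Regard $H$ as an operator $Y\to Y^{\otimes(2k-1)}$, using the Hilbert norms induced by $\langle\cdot,\cdot\rangle$. Its Hilbert–Schmidt norm is bounded, and telescoping gives $|G(y)-G(y')|\le C\|H(y-y')\|_2$ on fixed balls.

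Only $O(\eta^{-2})$ singular values of $H$ exceed $\eta$. The corresponding unit singular vectors in $Y$ are uniformly integrable, so (∗) shows that $G$ is regular. The same estimate shows that bounded changes in $o(d)$ coordinates change $G$ by $o(1)$.

**Step 2: exceptional coordinates.** We claim that there is $S\subset[d]$ with $|S|=o(d)$ such that $\Phi(y):=F(y1_{S^c})$ is regular and
$$F-G\le\Phi+o(1),\qquad|\Phi|\le CG+o(1)\qquad\text{on all of }K.\tag{17}$$

Fix $0<\eta\le1$ and choose $\Pi$ for $G$ with accuracy $\eta$ on the ball of radius 3. For $\|y\|\le1$, put $w=\Pi y$ and $v=y-w$. By (15),
$$|F(tw+v)|\le Ct^{2k}+C\eta\qquad(|t|\le1).$$
This polynomial in $t$ is $O(\eta)$ on $|t|\le\eta^{1/(2k)}$. Its coefficients of degree below $2k$ are therefore $O(\eta^{1/(2k)})$. Setting $t=1$ gives
$$F(y)=F(w)+F'(w)[v]+O(\eta^{1/(2k)}).\tag{18}$$

Expand the first two terms in the finitely many cell averages that determine $w$. By (15) and polarization, $|F'(w)[v]|\le C\|w\|^{2k}\|v\|$. Hence the coefficient of each monomial in $F'(w)[v]$ is a linear functional of $v$ whose norm is bounded in $d$. Thus (18) approximates $F$ by a polynomial with bounded coefficients in finitely many functionals $\langle v^a,y\rangle$, each satisfying $d^{-1}\sum_i|v^a_i|\le C_a$.

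Collect these functionals for $\eta=1,\frac12,\frac13,\dots$ into one list, and put $z_i=\sum_{a\ge1}2^{-a}|v_i^a|/C_a$. We apply the argument of the biting lemma [Brooks and Chacon, 1980]. Let
$$\tau_d(L)=d^{-1}\sum_iz_i1[z_i>L]\le1,\qquad\tau(L)=\lim_d\tau_d(L).$$
Let $L_d$ be the largest integer $L\le d$ with $|\tau_d(L)-\tau(L)|\le1/L$. Then $L_d\to\infty$ and $\tau_d(L_d)\to\tau(\infty)$. The set $S=\{i\mid z_i>L_d\}$ has size $o(d)$, and
$$\lim_dd^{-1}\sum_{i\notin S}z_i1[z_i>L]=\tau(L)-\tau(\infty)\xrightarrow[L\to\infty]{}0 .$$
Every $v^a1_{S^c}$ is therefore uniformly integrable. By (18) and (∗), $\Phi$ is regular.

To prove (17), take any sequence $y\in K$ and put $y(t)=y1_S+ty1_{S^c}$. Write $\lim F(y(t))=\sum_ja_jt^j$ and $\bar G=\lim G(y)$. Then $a_h=\lim\Phi(y)$, and Step 1 gives $\lim G(y(t))=t^{2k}\bar G$.

By (15), $a_j=0$ for $j<2k$. For $|t|\le\rho$, the point $y(t)$ satisfies the conditions of (14). Dividing (14) by $t^{2k}$ and letting $t\to0$ gives $a_{2k}\le\bar G$. Since $\lim(F-\Phi)(y)=a_{2k}$, the first inequality of (17) follows. The second is (15) at $y1_{S^c}$.

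**Step 3: a uniform bound on rare events.** Call $B\subset\Omega$ *rare* if $\lim d^k\mathcal Q(B)<\infty$. For uniformly bounded $\psi$, define
$$\int_B\psi=\lim_d\,d^k\,\mathbb E_{\mathcal Q}[\psi1_B].$$
This is finitely additive in $B$ and ignores uniform $o(1)$ errors in $\psi$. Let $\mathcal M$ be the set of finite convex combinations, with fixed weights, of the identity $I$ and averaging operators. We claim that a single constant $C_0$ satisfies
$$\int_BG(Mx)\le C_0\qquad\text{for all rare }B\text{ and all }M\in\mathcal M.\tag{19}$$

Let $g(x)=\frac12(f(\rho x)+f(-\rho x))$. Applying (10) to $\mu T_{\pm\rho}$ gives $\mathbb E_\mu g\le D(\mu,\mathcal U)+1$ for every $\mu$. Hence
$$\mathbb Ee^g\le e,\qquad\|g\|_1\le C,\qquad d^{-k}g=-\rho^{2k}G+o(1).$$

Given $M=t_0I+\sum_{j\ge1}t_j\Pi_j$, construct a random permutation $\sigma$ of $[d]$ as follows. Label the coordinates independently, using label $j$ with probability $t_j$. Fix the coordinates with label 0. For each $j\ge1$ and each cell of $\Pi_j$, independently and uniformly permute the coordinates of that cell with label $j$.

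Condition on the labels of distinct indices $i_1,\dots,i_{2k}$. By Chebyshev's inequality, with probability $1-o(1)$ each permuted class has size proportional to $d$, and its average of $x$ is within $o(1)$ of the cell average. Sampling at most $2k$ elements of such a class without replacement differs by $o(1)$ from sampling with replacement. Averaging over the independent labels therefore gives, uniformly in $x$ and $\mathbf i$,
$$\mathbb E_\sigma\bigotimes_ax_{\sigma(i_a)}=\bigotimes_a(Mx)_{i_a}+o(1).$$
By (16), $\mathbb E_\sigma G(x\circ\sigma)=G(Mx)+o(1)$.

Put $\tilde g(x)=\mathbb E_\sigma g(x\circ\sigma)\in V_h$. By convexity, $\mathbb Ee^{\tilde g}\le e$ and $\|\tilde g\|_1\le C$. Formula (6) gives $\mathbb E_{\mathcal Q}\tilde g_+\le\log R+\log(1+e)$, and then (12) gives $\mathbb E_{\mathcal Q}\tilde g_-\le C$. These constants do not depend on $M$. Since $d^{-k}\tilde g=-\rho^{2k}G(Mx)+o(1)$, claim (19) follows.

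**Step 4: cancellation of $\Phi$.** Rare events are directed by inclusion. By (17) and (19), the limit
$$\Theta(M)=\lim_B\int_B\Phi(Mx)$$
exists for every $M\in\mathcal M$. We show that $\Theta(I)=0$ by replacing $I$ with averaging operators in small steps. This averaging of cutoffs is modeled on quasicentral approximate units [Arveson, 1977].

Suppose that $I$ has weight at least $t>0$ in $M$. We claim that there is an averaging operator $\Pi$ such that $M'=M+t(\Pi-I)$ satisfies
$$|\Theta(M')-\Theta(M)|\le Ct^2,\tag{20}$$
with $C$ independent of $M$ and $t$.

By (19), choose a rare $B$ such that $\int_{B'\setminus B}G(Mx)\le t^2$ for all rare $B'\supset B$. For every $\Pi$ we have $\Pi M'=\Pi M$. Since $\Phi$ is regular and $\int_B1<\infty$, we can therefore choose $\Pi$ with
$$\int_B|\Phi(M'x)-\Phi(Mx)|\le t^2 .$$
For rare $B'\supset B$, consider
$$\phi(s_1,s_2,s_3)=\int_{B'\setminus B}G(s_1Mx+s_2\Pi x+s_3x).$$
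This form of degree $2k$ is nonnegative on $\mathbb R^3$ by (15), and it is at most $C_0$ on the simplex by (19). Its coefficients are thus bounded in terms of $k$ and $C_0$. Since the odd powers of $t$ cancel,
$$\phi(1,t,-t)\le\phi(1,t,-t)+\phi(1,-t,t)\le2\phi(1,0,0)+Ct^2\le Ct^2.$$
By (17), both $|\Phi(Mx)|$ and $|\Phi(M'x)|$ have integral $O(t^2)$ over $B'\setminus B$. This proves (20).

Start from $I$ and apply (20) $J$ times with $t=1/J$. We obtain $M=J^{-1}\sum_{j=1}^J\Pi_j$ with $|\Theta(I)-\Theta(M)|\le C/J$.

It remains to check that $\Theta(M)=0$. In this paragraph constants may depend on $M$. Let $r(x)^2$ be the sum of the squared lengths of all cell averages of $x$ in these $J$ partitions. Then $|\Phi(Mx)|\le Cr^h$, and $\mathbb Er^j=O(d^{-j/2})$ for every $j$. Both $r^{2k}$ and $\Phi(Mx)$ lie in $V_h$, so (12) gives
$$d^k\,\mathbb E_{\mathcal Q}r^{2k}=O(1),\qquad d^k\,\mathbb E_{\mathcal Q}\Phi(Mx)=O(d^{-1/2}).$$
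Thus $\{r>\eta\}$ is rare for every $\eta>0$. Outside this event, $|\Phi(Mx)|\le C\eta r^{2k}$. Hence $|\int_B\Phi(Mx)|\le C\eta$ for every rare $B$ containing it, and $\Theta(M)=0$.

Letting $J\to\infty$ gives $\Theta(I)=0$.

**Step 5: conclusion.** The event $A^c$ is rare, because (12) gives $\mathbb E_{\mathcal Q}m^{2k}=O(d^{-k})$. Given $\eta>0$, choose a rare $B\supset A^c$ with $\int_B\Phi\le\eta$. By (17),
$$\lim\mathbb E_{\mathcal Q}[f1_B]=\int_B(F-G)\le\eta .$$
On $B^c\subset A$, use $qf\le q\log q-q+e^f$ and $\mathbb E[e^f1_A]\le1$. Jensen's inequality gives $\mathbb E[1_Bq\log q]\ge\mathcal Q(B)\log\mathcal Q(B)$, so
$$\mathbb E_{\mathcal Q}[f1_{B^c}]\le D(\mathcal Q,\mathcal U)-\mathcal Q(B)\log\mathcal Q(B)+\mathcal Q(B)=D(\mathcal Q,\mathcal U)+o(1).$$
Adding the two bounds and letting $\eta\to0$ proves (13). $\square$

### B.5 PROOF OF LEMMA 3

(a) By (1), we may choose $c$ so that $c\pi=-e^{d(m-(1+t)\delta/2)}$. Then $\mathbb E|c\pi|=e^{-(t-1)\delta d/2}$, while $c\pi\le-e^{(t-1)\delta d/2}$ outside $A_t$. Since $\|f\|_\infty=O(d^{h/2})$,
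$$\mathbb Ee^{f+c\pi}\le\mathbb E[e^f1_{A_t}]+o(1)\le Z+C_1^{1/s}\,\mathcal U(f>L)^{1-1/s}+o(1),$$
where the last step is Hölder's inequality. Using the density proportional to $e^{f+c\pi}$ as a competitor gives
$$D_*\le\mathbb E_{\hat{\mathcal P}}[\bar f-f]+\log(\mathbb Ee^{f+c\pi}/Z)+o(1).$$
Where $\bar f>f$ we have $p\le1/Z$. The claim follows from $\log(1+z)\le z$.

(b) Let $g=f-\log Z-\log q_0\in V_h$. By (6), $\mathbb E_\mu\log q_0\le D(\mu,\mathcal U)$. Hence $\mathbb E_\mu g\ge\gamma d-L$, and $\|g\|_1\ge\gamma/\Lambda-o(1)$. Now write $g=(f-\bar f)+(\log p-\log q_0)$ and apply (7). $\square$

### B.6 PROOF OF THEOREM 2

Let $\beta_0=nb_n/(n-1)$. The Cauchy–Schwarz inequality and (8) give
$$\beta_0(\nu_n-1/n)^2\le b_n|\nu-u|^2\le D(\nu,u),$$
with equality throughout exactly at $u$ and $\nu^*$.

The point $\nu^*$ lies beyond the barrier. Indeed,
$$\sum_a\nu^*_a\log a\ge(1-1/n)\log n>\log\frac{n+1}2,$$
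because $n^{1/n}<3/2\le2n/(n+1)$. Choose $t>1$ with $\mathbb E_{\nu^*}\ell>t\delta$.

As $\nu\to u$, we have $D(\nu,u)\sim\frac n2|\nu-u|^2$. Moreover $b_n<n/2$, by the inequality $\log z<(z-1/z)/2$ at $z=n-1$. Compactness now gives $z_0<1$ such that
$$\beta_0(\nu_n-1/n)^2\le z_0D(\nu,u)\qquad\text{whenever }\mathbb E_\nu\ell\le t\delta .$$
Take $\beta_0<\beta<\beta_0/z_0$, and choose $s>1$ with $s\beta z_0<\beta_0$. By (9), $\mathbb E[e^{sf}1_{A_t}]\le C_1$.

We have $f\ge0$ and $\|f\|_2\le C$. Hence $Z\ge1$, $\|f-\bar f\|_1\le C/L$ and $\mathcal U(f>L)\le C/L$. Lemma 3(a) gives the claim about $D_*$.

For $D_0$, take $\mu=(\nu^*)^{\otimes d}$. Then $D(\mu,\mathcal U)=d\,D(\nu^*,u)$, and Jensen's inequality gives $\mathbb E_\mu f\ge(\beta/\beta_0)D(\mu,\mathcal U)$. By (5), Lemma 3(b) applies with $\gamma,\Lambda$ independent of $L$. Also $Z\le C_1+e^L\mathcal U(A_t^c)$, so $\min p\ge1/(C_1+1)$ for large $d$. The resulting lower bound on $D_0$ is positive and uniform for large $L$. $\square$

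### B.7 PROOF OF THEOREM 3

In this proof, constants do not depend on $N$.

**Instability outside the barrier.** Let $v_a=2a/(n+1)-1$ and $\nu^\pm_a=(1\pm v_a)/n$. These distributions are reversals of each other, so they have the same divergence $\kappa$ from $u$. Direct calculation gives
$$\mathbb E_{\nu^\pm}\ell=\pm(\delta+\kappa),\qquad|\nu^\pm-u|^2=\frac{n-1}{3n(n+1)},\qquad\kappa\ge\frac{n-1}{6(n+1)}.$$
The last bound uses $(1+v)\log(1+v)+(1-v)\log(1-v)\ge v^2$.

Under $\mu_+$, each block is constant, and the block values and leftover coordinates are independent with law $\nu^+$. Let $\mu_-=(\nu^-)^{\otimes d}$ and $\mu=(\mu_++\mu_-)/2$. By convexity, $D(\mu,\mathcal U)\le\frac d2(\log n+\kappa)$.

Under $\mu_\pm$, the statistic $m$ converges in probability to $\pm(\delta+\kappa)$, and $|W|\le Cd$. Under $\mu_+$ we have $\xi_j=b_nN(1-1/n)$, while $\mathbb E_{\mu_-}\xi_j=b_nN|\nu^--u|^2+O(1)$. Therefore
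$$\frac2d\big(\mathbb E_\mu f-D(\mu,\mathcal U)\big)\ge\alpha\Big(1+\frac\kappa\delta\Big)w_n-\log n-\kappa-O(1/N)-o(1),\tag{21}$$
where $w_n=b_n\frac{n-1}n\cdot\frac{3n+2}{3n+3}$.

We check that
$$\kappa(w_n/\delta-1)>0.35>\log n-w_n.\tag{22}$$
The following bounds give the first inequality for all $n$, and the second for $n\le4$.

| $n$ | $\kappa\ge$ | $\delta<$ | $w_n>$ |
|---|---|---|---|
| 2 | 1/18 | 0.06 | 0.44 |
| 3 | 1/12 | 0.10 | 0.84 |
| 4 | 1/10 | 0.13 | 1.15 |
| $\ge5$ | 1/9 | 0.31 | 1.30 |

The last row uses $n!\ge((n+1)/e)^n$ and $w_n\ge\frac{3n+2}{3n+3}\log(n-1)$. For $n\ge5$, the latter bound also gives $\log n-w_n\le\log\frac54+\frac1{3e}<0.35$.

By (22), we can fix $\alpha<1$ and $\gamma>0$ so that the right side of (21) is at least $2\gamma$ when $N$, and then $d$, are large.

Next, for $g\in V_3$, the Cauchy–Schwarz inequality gives
$$|\mathbb E_\mu g|^2\le\|g\|_2^2\sum_{T\subset[d],\,|T|\le3}\Big|\mathbb E_\mu\bigotimes_{i\in T}\chi(x_i)\Big|^2 .$$
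Suppose that $|T|=3$ and no two elements of $T$ share a block. Then its term vanishes, because $\mathbb E_{\nu^-}\chi=-\mathbb E_{\nu^+}\chi$. The remaining $O(Nd^2)$ terms are bounded. By (5), Lemma 3(b) applies with $\Lambda=C\sqrt N$.

**Stability inside the barrier.** Choose $s,t>1$ with $z_0:=s^2t\alpha<1$. By (8) and (9), $\mathbb Ee^{z\xi_j}\le(1-z)^{1-n}$ for $0\le z<1$.

Put $\zeta=\xi_j-\mathbb E\xi_j\ge-b_n$. Taylor's formula gives $\log\mathbb Ee^{z\zeta}\le Cz^2$ for $-1\le z\le z_0$. For $z<-1$, the same bound follows from $z\zeta\le b_nz^2$. By independence of the blocks,
$$\log\mathbb Ee^{zW}\le Cz^2d/N\qquad(z\le z_0).\tag{23}$$

Write $sf=\lambda W$, where $\lambda=s\alpha m/\delta$. Let $\lambda_j=jz_0/(s\lceil\sqrt d\rceil)$ for integers $j\le\lceil\sqrt d\rceil$. The events $\mathcal E_j=\{\lambda_{j-1}<\lambda\le\lambda_j\}$ cover $A_t$, and Hoeffding's inequality gives $\mathcal U(\mathcal E_j)\le\exp(-\epsilon(|j|-1)_+^2)$.

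On $\mathcal E_j$ we have $e^{\lambda W}\le e^{\lambda_{j-1}W}+e^{\lambda_jW}$. Hölder's inequality with exponent $s$, together with (23), gives
$$\mathbb E[e^{sf}1_{A_t}]\le2\sum_{j\in\mathbb Z}\exp\Big(\frac{C(|j|+1)^2}N-\epsilon(1-1/s)(|j|-1)_+^2\Big).$$
For large $N$, this is at most a constant $C_1$ independent of $N$ and $d$.

**Conclusion.** We have $\|f\|_1\le C\|m\|_2\|W\|_2\le CN^{-1/2}$, so (5) gives $\|f\|_r\le C_rN^{-1/2}$ for every $r$. Markov's inequality with a sufficiently large $r$ shows that $\|f-\bar f\|_1$ and $\mathcal U(f>L)^{1-1/s}$ are both $O(N^{-2})$. Since $Z\ge R^{-1/2}$ and $\min p\ge1/R$, Lemma 3 gives
$$D_*\le CN^{-2}+o(1),\qquad D_0+\sqrt{2D_0}\ge\epsilon N^{-1/2}-CN^{-2}-o(1).$$
These inequalities prove the theorem. $\square$

### B.8 PROOF OF PROPOSITION 5

Take $p\propto R^{\pi/n^d}$. This input is $R$-bounded, and $D_*=0$ by Lemma 1. The function $\psi(x)=\prod_i\operatorname{sgn}(x_i-\frac{n+1}2)$ satisfies $|\psi|\le1$ and is orthogonal to $V_h$, since $h<d$. Therefore
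$$\|\log p-\log q_0\|_1\ge\mathbb E[\psi\log p]=\Big(\frac1n\,\mathbb E\Big|x_1-\frac{n+1}2\Big|\Big)^d\log R\ge(2/9)^d\log R .$$
By (7), $\Delta=D_0$ has a positive lower bound that does not depend on $n$. $\square$
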